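# SUPERLINEAR CONVERGENCE OF THE BFGS METHOD ON HILBERT MANIFOLDS AND COMPACTNESS OF THE CURVATURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Riemannian BFGS method with Wolfe step size control and isometric vector transport, for runs that converge to a nondegenerate minimizer of a function with Lipschitz continuous Hessian. Ring and Wirth proved superlinear convergence under nuclear norm bounds on the initial Hessian error and on the holonomy of the transports, and asked whether the latter can be relaxed. We show that compactness and operator norm bounds suffice, and we bound the rate in terms of singular values, with optimal exponent for polynomial decay. For the geodesic method with parallel transport, compact initial error and steps in a normal ball around the minimizer, superlinear convergence is guaranteed if and only if all curvature operators of the manifold are compact.

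**Key words.** Riemannian optimization, BFGS quasi-Newton, Hilbert manifold, holonomy, superlinear convergence

**AMS subject classifications.** 90C48, 90C53, 65K05, 58B20

## 1. Introduction

Many minimization problems are posed on infinite-dimensional Riemannian manifolds, for example on spaces of curves [18]. The BFGS method is attractive for such problems since it needs only gradients. On a manifold, however, its Hessian approximation has to be transported from each iterate to the next, and in infinite dimensions a rank-two update need not be able to repair the error that this causes.

The Riemannian BFGS method goes back to Gabay [3]. Ring and Wirth [13, Cor. 3.19] proved its Q-superlinear convergence on manifolds modelled on a Hilbert space. They require the initial Hessian error to be nuclear. They also require the transport around the triangle formed by two consecutive iterates and the minimizer to be close to the identity in the nuclear norm, and they leave open whether this can be relaxed. Later analyses [6, 7] cover a Broyden class of updates and nonconvex objectives, but on finite-dimensional manifolds, where the question does not arise.

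In a Hilbert space there is no transport. There, Sachs [15] and Griewank [4, 5] showed that secant methods converge superlinearly under compactness conditions on the initial error. Griewank's work covers variable metric updates and relates the rate to the essential norm and the singular values of that error. For the classical BFGS method in $\mathbb R^n$, explicit bounds of the form $(C/k)^{k/2}$ on the distance to the minimizer were proved in [8, 9, 14]. Faster explicit bounds are available for methods that use other curvature pairs, see [11]. For conjugate gradients on linear equations, rates in terms of singular values go back to Winther [16].

This article has three aims. First, we replace both nuclear norm conditions of [13] by compactness, keeping the bound on the triangles in the operator norm only. For this we remove the transports by a change of frames, after which Griewank's argument applies.

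Second, we quantify the convergence. If the conditions of [13] hold in the Schatten class of order $q\in(0,\infty)$, then the ratios of consecutive errors are $q$-summable. Under the original hypotheses the error is therefore $(o(1)/k)^k$. Singular values of order $j^{-\mu}$ give the error $(Ck^{-\mu})^k$, and the exponent $\mu$ is optimal. The constants in these bounds depend on the run and are not made explicit.

Third, we show that no further relaxation is possible for the geodesic method. On every manifold with a noncompact curvature operator, there is a run with nuclear initial error that converges only linearly. To our knowledge, this characterization and the rates are new.

Section 2 fixes the notation. Section 3 introduces the method, with the convergence rate in section 3.1 and the curvature criterion in section 3.2. Section 4 gives examples, including two shape spaces. The two longer proofs are in the appendix.

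## 2. Notations

Let $\mathcal M$ be a smooth, geodesically complete Riemannian manifold modelled on a separable real Hilbert space [10]. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the metric and the norm in any tangent space, and $(a\otimes b)v=\langle b,v\rangle a$. For $u,v\in T_x\mathcal M$, the *curvature operator* $\mathcal R_x(u,v)$ is the bounded skew-adjoint operator $w\mapsto\mathcal R_x(u,v)w$ on $T_x\mathcal M$. A retraction is a smooth map $R_x:T_x\mathcal M\to\mathcal M$ with $R_x(0)=x$ and $\mathrm DR_x(0)=\mathrm{id}$.

The singular values of a bounded operator are $\sigma_j(A)=\inf\{\|A-F\|:\operatorname{rank}F<j\}$. They satisfy
$$\sigma_{i+j-1}(A+B)\le\sigma_i(A)+\sigma_j(B),\qquad \sigma_j(XAY)\le\|X\|\,\sigma_j(A)\,\|Y\|.$$
The essential norm $\|A\|_{\rm ess}=\lim_j\sigma_j(A)$ vanishes exactly for compact $A$. We set $\|A\|_q=(\sum_j\sigma_j(A)^q)^{1/q}$, so that $\|\cdot\|_1$ is the nuclear norm. For $q\ge1$ this is a norm, and for $q<1$ its $q$th power is subadditive [12].

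For self-adjoint, bounded, coercive $B$ and $\langle y,s\rangle>0$, the BFGS update and its inverse are
$$\mathcal U(B,s,y)=B-\frac{Bs\otimes Bs}{\langle s,Bs\rangle}+\frac{y\otimes y}{\langle y,s\rangle},\qquad \mathcal U(B,s,y)^{-1}=J^*B^{-1}J+\frac{s\otimes s}{\langle y,s\rangle},\tag{2.1}$$
where $J=\mathrm{id}-y\otimes s/\langle y,s\rangle$. The update is again self-adjoint, bounded and coercive.

The letters $c,C$ denote positive constants that may change from line to line, $a_k\asymp b_k$ means $cb_k\le a_k\le Cb_k$, and $\log_+=\max\{\log,0\}$. A sequence of errors $d_k$ converges Q-superlinearly if $d_{k+1}/d_k\to0$ and R-superlinearly if $d_k^{1/k}\to0$.

## 3. The BFGS quasi-Newton scheme on Hilbert manifolds

We consider the method of [13, Sec. 3.1] with fixed Wolfe parameters $0<c_1<c_2<1$ and $c_1<\frac12$.

**Algorithm 3.1** (Riemannian BFGS method). Given $f:\mathcal M\to\mathbb R$, $x_0\in\mathcal M$ and a self-adjoint, bounded, coercive $B_0$ on $T_{x_0}\mathcal M$, repeat for $k=0,1,\dots$

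1. Set $p_k=-B_k^{-1}\nabla f(x_k)$, choose a retraction $R_{x_k}$ and set $f_k=f\circ R_{x_k}$.
2. Choose $\alpha_k>0$, with $\alpha_k=1$ whenever possible, such that $s_k=\alpha_kp_k$ satisfies
$$f_k(s_k)\le f_k(0)+c_1\mathrm Df_k(0)s_k,\qquad \mathrm Df_k(s_k)s_k\ge c_2\mathrm Df_k(0)s_k.\tag{3.1}$$
3. Set $x_{k+1}=R_{x_k}(s_k)$ and $y_k=\nabla f_k(s_k)-\nabla f_k(0)$.
4. Choose an isomorphism $T_k:T_{x_k}\mathcal M\to T_{x_{k+1}}\mathcal M$ and set $B_{k+1}=T_k^{-*}\,\mathcal U(B_k,s_k,y_k)\,T_k^{-1}$.

We only consider runs that do not terminate. Let $x^*$ be a stationary point with bounded and coercive Hessian $G=\nabla^2f(x^*)$, and write
$$\mathcal H=T_{x^*}\mathcal M,\qquad d_k=\operatorname{dist}(x_k,x^*),\qquad r_k=d_{k+1}/d_k.$$
We use a chart around $x^*$ to identify nearby tangent spaces with $\mathcal H$.

**Assumption 3.2.**

(a) We have $x_k\to x^*$ and $\|s_k\|\to0$.

(b) For all large $k$, the $f_k$ have uniformly Lipschitz continuous Hessians on a ball of fixed radius around $0$, and $\mathrm DR_{x_k}(v)\to\mathrm{id}$ as $v\to0$, uniformly in $k$.

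By (a), (b) and the inverse function theorem, for large $k$ there is a unique small $z_k$ with $R_{x_k}(z_k)=x^*$, and $\|z_k\|\asymp d_k$. The operators $Z_k=\mathrm DR_{x_k}(z_k)$ tend to $\mathrm{id}$.

(c) The $T_k$ are isometries. There are isomorphisms $T_{*,k}:\mathcal H\to T_{x_k}\mathcal M$, uniformly bounded together with their inverses, such that $W_k=T_{*,k+1}^{-1}T_kT_{*,k}$ satisfies, for large $k$,
$$\|Z_kT_{*,k}-\mathrm{id}\|,\ \|W_k-\mathrm{id}\|\le C\max\{d_k,d_{k+1}\}.$$

The *initial error* is $K=T_{*,0}^*B_0T_{*,0}-G$.

**Remark 3.3.** The hypotheses of [13, Cor. 3.19] imply Assumption 3.2. Part (a) follows from [13, Cor. 3.16] and the uniform convexity assumed there. Part (b) follows from their Lipschitz and equicontinuity conditions, since parallel transport along a short geodesic is close to $\mathrm{id}$ in a chart. In addition, [13] requires
$$\|K\|_1<\infty,\qquad\|W_k-\mathrm{id}\|_1\le C\max\{d_k,d_{k+1}\}.\tag{3.2}$$
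We exclude the value $c_1=\frac12$, which is formally allowed in [13]. The argument for the unit step, there as here, leaves an error $o(\|p_k\|^2)$ that can only be absorbed if $c_1<\frac12$.

The first lemma is a local version of [13, Prop. 3.15]. Its proof is the trace and determinant argument of Byrd and Nocedal [1].

**Lemma 3.4** (Linear convergence). *Under Assumption 3.2 there is $\beta\in(0,1)$ with $d_k\le C\beta^k$. Moreover, $\|s_k\|\le Cd_k$ and $\|\nabla f(x_k)\|\asymp d_k$.*

*Proof.* Since $x^*$ is stationary, $\nabla f_k(z_k)=0$ and $\nabla^2f_k(z_k)=Z_k^*GZ_k$. For $k\ge k_0$, the Hessians of the $f_k$ are therefore uniformly bounded and coercive on a fixed ball that contains $0$, $s_k$ and $z_k$. This gives $\|\nabla f(x_k)\|\asymp d_k$ and $f(x_k)-f(x^*)\asymp d_k^2$. From $f_k(s_k)\le f_k(0)$ we get $\|s_k-z_k\|\le C\|z_k\|$, so $\|s_k\|\le Cd_k$.

Pull all quantities back to $T_{x_{k_0}}\mathcal M$ by the isometries $T_k$, and change variables linearly so that $B_{k_0}=\mathrm{id}$. Then $B_k-\mathrm{id}$ has finite rank, and $\Psi_k=\operatorname{tr}(B_k-\mathrm{id})-\log\det B_k\ge0$. Let $\theta_k$ be the angle between $s_k$ and $B_ks_k$, and let $t_k=\|B_ks_k\|^2/\langle s_k,B_ks_k\rangle$. By (2.1) and the bounds on the Hessians,
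$$\Psi_{k+1}-\Psi_k=\frac{\|y_k\|^2}{\langle y_k,s_k\rangle}-\log\frac{\langle y_k,s_k\rangle}{\|s_k\|^2}-t_k+\log t_k+\log\cos^2\theta_k\le C+\log\cos^2\theta_k.$$
Hence $\cos^2\theta_k\ge e^{-2C}$ for at least half of the indices in any range $k_0\le k<k_0+n$.

The second condition in (3.1) gives $|\mathrm Df_k(0)s_k|\le C\|s_k\|^2$. The first then yields $f(x_k)-f(x_{k+1})\ge c\cos^2\theta_k\|\nabla f(x_k)\|^2$. So $f(x_k)-f(x^*)$ decreases by a fixed factor at these indices, and it never increases. ∎

Next we choose frames in which all transports become the identity. Their entire effect is then contained in the initial operator.

**Lemma 3.5** (Removal of the transports). *Under Assumption 3.2, the products $U_k=W_{k-1}\cdots W_0$ converge in norm to an isomorphism $U$. The operators $S_k=T_{*,k}U_kU^{-1}$ are uniformly bounded together with their inverses, and*
$$S_{k+1}=T_kS_k,\qquad Z_kS_k=\mathrm{id}+O(\beta^k).\tag{3.3}$$
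*The defect $D=S_0^*B_0S_0-G$ satisfies*
$$D=U^{-*}(G+K)U^{-1}-G,\qquad U-\mathrm{id}=\sum_{k\ge0}(W_k-\mathrm{id})U_k.\tag{3.4}$$

*Proof.* By Lemma 3.4, $\|W_k-\mathrm{id}\|\le C\beta^k$. Thus $U_k$ and $U_k^{-1}$ converge, and $UU_k^{-1}=\lim_nW_n\cdots W_k=\mathrm{id}+O(\beta^k)$. Together with $T_kT_{*,k}=T_{*,k+1}W_k$ and Assumption 3.2(c), this gives (3.3). The identities (3.4) follow from $S_0=T_{*,0}U^{-1}$ and $U_{k+1}-U_k=(W_k-\mathrm{id})U_k$. ∎

The operator $U$ is the holonomy of the loop that runs from $x^*$ to $x_0$ and back through all iterates.

### 3.1. Convergence rate

The following estimate bounds the number of steps that reduce the error by less than a given factor. It is proved in the appendix.

**Proposition 3.6** (Number of slow steps). *Let Assumption 3.2 hold and let $D$ be compact. Then $\alpha_k=1$ for all large $k$, $r_k\to0$, and there is $C$ such that for all $0<t\le\frac12$,*
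$$N(t):=\#\{k:r_k>t\}\le C\log^2\frac1t+C\sum_{j\ge1}\log_+\frac{C\sigma_j(D)}t.\tag{3.5}$$

**Theorem 3.7** (Convergence rate of BFGS descent). *Let Assumption 3.2 hold, and let $K$ and all $W_k-\mathrm{id}$ be compact. Then $x_k\to x^*$ Q-superlinearly. Furthermore:*

(i) *If $0<q<\infty$, $\|K\|_q<\infty$ and $\|W_k-\mathrm{id}\|_q\le C\max\{d_k,d_{k+1}\}$, then*
$$\sum_k r_k^q<\infty\qquad\text{and}\qquad d_k^{1/k}=o(k^{-1/q}).$$

(ii) *If $\mu>0$, $\sigma_j(K)\le Cj^{-\mu}$ and $\sigma_j(W_k-\mathrm{id})\le C\max\{d_k,d_{k+1}\}\,j^{-\mu}$, then*
$$d_k\le(Ck^{-\mu})^k\qquad\text{for all }k\ge1.$$

*Proof.* By (3.4), $U-\mathrm{id}$ is compact, and
$$\sigma_{3j-2}(D)\le C\big(\sigma_j(K)+\sigma_j(U-\mathrm{id})\big).$$
Hence $D$ is compact and Proposition 3.6 applies. In particular, $N(t)$ is finite for all $t>0$ and vanishes for large $t$.

(i) Since $d_k\le C\beta^k$, the series in (3.4) gives $\|U-\mathrm{id}\|_q<\infty$, so $\|D\|_q<\infty$. We have $\sum_kr_k^q=q\int_0^\infty N(t)t^{q-1}\,\mathrm dt$ and $\int_0^\infty\log_+(\sigma/t)\,t^{q-1}\,\mathrm dt=\sigma^q/q^2$. Thus (3.5) yields $\sum_kr_k^q<\infty$. By the inequality of arithmetic and geometric means,
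$$\frac{d_k}{d_m}\le\Big(\frac1{k-m}\sum_{i\ge m}r_i^q\Big)^{(k-m)/q}\qquad\text{for }k>m.$$
Therefore $\limsup_kk^{1/q}d_k^{1/k}\le(\sum_{i\ge m}r_i^q)^{1/q}$, and we let $m\to\infty$.

(ii) Choose $\vartheta\in(0,1)$ with $\vartheta^\mu>\beta$, and for given $j$ set $n_k=\lfloor(1-\vartheta)\vartheta^kj\rfloor$. Then $\sum_kn_k<j$, so
$$\sigma_j(U-\mathrm{id})\le C\sum_k\sigma_{n_k+1}(W_k-\mathrm{id})\le C\sum_k\beta^k(\vartheta^kj)^{-\mu}\le Cj^{-\mu}.$$
Hence $\sigma_j(D)\le Cj^{-\mu}$. Since $\sum_j\log_+(Cj^{-\mu}/t)\le\mu(C/t)^{1/\mu}$, (3.5) gives $N(t)\le Ct^{-1/\mu}$. The $n$th largest ratio is thus at most $Cn^{-\mu}$, and $d_k\le d_0C^k(k!)^{-\mu}$. ∎

In particular, the conditions (3.2) of Ring and Wirth already imply $\sum_kr_k<\infty$.

For lower bounds we use the classical fact that BFGS on a quadratic function is a Krylov subspace method.

**Lemma 3.8** (Polynomial bound). *Apply the BFGS method with arbitrary step lengths to $\frac12\|\xi\|^2$ on a Hilbert space, with $B_0^{-1}=\mathrm{id}+E$ and $\|E\|<1$. Then $\xi_k=\pi_k(E)\xi_0$ for a polynomial $\pi_k$ of degree at most $k$ with $\pi_k(-1)=1$.*

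*Let $n>k\ge1$. Suppose that $E$ has orthonormal eigenvectors $e_1,\dots,e_n$ whose eigenvalues are at mutual distance at least $h$, and that $|\langle\xi_0,e_l\rangle|\ge\delta$ for $l\le n$. Then*
$$1\le\max_{[-1,1]}|\pi_k|\le\Big(\frac{4e}{h(n-1)}\Big)^{n-1}\frac{\|\xi_k\|}\delta.\tag{3.6}$$

*Proof.* Let $H_k=B_k^{-1}$ and $\mathcal V_k=\operatorname{span}\{H_0^j\xi_0:1\le j\le k+1\}$. Since $y_k=s_k$, the range of $H_{k+1}-H_k$ lies in $\operatorname{span}\{s_k,H_ks_k\}$. By induction, $\mathcal V_k$ contains $s_k$ and the range of $H_k-H_0$. Thus $\xi_k\in\xi_0+\mathcal V_{k-1}$, which is the first claim.

At each of the $n$ eigenvalues we have $|\pi_k|\le\|\xi_k\|/\delta$. Order them increasingly. On $[-1,1]$, the $l$th Lagrange polynomial of these nodes is bounded by $(2/h)^{n-1}/((l-1)!(n-l)!)$. These bounds sum to $(4/h)^{n-1}/(n-1)!$, which gives (3.6). ∎

**Proposition 3.9** (Optimality of the exponent). *For every $\mu>0$ there is a quadratic problem on $\ell^2$ with $W_k=\mathrm{id}$ and $\sigma_j(K)\asymp j^{-\mu}$ such that $d_k\ge(ck^{-\mu})^k$ for all $k\ge1$, whatever the step lengths.*

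*Proof.* In Lemma 3.8 take $E=\operatorname{diag}(j^{-\mu}/4)$ and $\xi_0=\sum_j2^{-j}e_j$. Apply (3.6) with $n=k+1$, $h=\frac\mu4(k+1)^{-\mu-1}$ and $\delta=2^{-k-1}$. ∎

Taking $\mu$ slightly larger than $1/q$ shows that the exponent $q$ in Theorem 3.7(i) cannot be lowered either. We do not claim that (3.5) is sharp when the singular values decay faster than every power.

**Remark 3.10.** If $B_0-\lambda\,\mathrm{id}$ and $G-\lambda\,\mathrm{id}$ are compact for one $\lambda>0$, then Assumption 3.2 alone implies Q-superlinear convergence. Indeed, (3.3) and the isometry of the $T_k$ give $\|S_0v\|=\|S_kv\|\to\|v\|$. Hence $D=S_0^*(B_0-\lambda\,\mathrm{id})S_0-(G-\lambda\,\mathrm{id})$ is compact.

### 3.2. The role of curvature

We now consider the *geodesic BFGS method* of [3]. Here $T_k$ is parallel transport along the geodesic $\gamma$ from $x_k$ in direction $p_k$, and
$$x_{k+1}=\exp_{x_k}s_k,\qquad y_k=T_k^{-1}\nabla f(x_{k+1})-\nabla f(x_k).$$
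This is Algorithm 3.1 with the retraction $P_\gamma$ of [13, Sec. 2]. That retraction follows $\gamma$ by the component of its argument along $p_k$, and then follows the geodesic given by the parallel transport of the remaining component.

A *normal ball* around $x^*$ is the diffeomorphic image of a ball in $\mathcal H$ under $\exp_{x^*}$, and we identify the two. Let $\tau_x:\mathcal H\to T_x\mathcal M$ be parallel transport along the ray from $x^*$ to $x$. In the frame $\tau$, parallel transport along a curve $x(t)$ solves $V'=-\omega_x(x')V$. The connection form $\omega$ is skew-adjoint and is given by the standard formula for the radial gauge,
$$\omega_x(v)=\int_0^1\lambda\,\Omega_{\lambda x}(x,v)\,\mathrm d\lambda,\qquad\Omega_x(u,v)=\tau_x^{-1}\mathcal R_x\big(\mathrm D\exp_{x^*}(x)u,\mathrm D\exp_{x^*}(x)v\big)\tau_x.\tag{3.7}$$

Call a run of the geodesic method *admissible* if the following hold:

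- $x_k\to x^*$ and $\|s_k\|\to0$, where $x^*$ is a stationary point with coercive Hessian;
- $f$ has a Lipschitz continuous Hessian near $x^*$;
- all geodesic steps lie in one normal ball around $x^*$.

For such runs we take $T_{*,k}=\tau_{x_k}$, so that $K=\tau_{x_0}^{-1}B_0\tau_{x_0}-G$.

The next proposition is the main step towards the converse of Theorem 3.7. Its proof is in the appendix.

**Proposition 3.11** (Linear convergence caused by curvature). *Suppose that $\mathcal R_{x^*}(u,v)$ is not compact for some $x^*\in\mathcal M$ and $u,v\in T_{x^*}\mathcal M$. Then there are $f\in C^3(\mathcal M)$ with unique global minimizer $x^*$ and an admissible run, in an arbitrarily small neighborhood of $x^*$, such that $\|K\|_1<\infty$, all $\alpha_k$ equal $1$, and*
$$\liminf_{k\to\infty}d_k^{1/k}>0.$$

**Theorem 3.12** (Curvature criterion). *For the geodesic BFGS method on $\mathcal M$, the following are equivalent.*

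(a) *The operator $\mathcal R_x(u,v)$ is compact for all $x\in\mathcal M$ and $u,v\in T_x\mathcal M$.*

(b) *Every admissible run with compact initial error converges Q-superlinearly.*

(c) *Every admissible run with nuclear initial error converges R-superlinearly.*

*Proof.* Clearly (b) implies (c), and (c) implies (a) by Proposition 3.11.

Assume (a) and consider an admissible run. The retractions $P_\gamma$ are compositions of orthogonal projections with a fixed smooth map. So their derivatives up to order three are uniformly bounded near $0$ for large $k$. This gives Assumption 3.2(b) and $Z_k\tau_{x_k}=\mathrm{id}+O(d_k)$.

The operator $W_k$ is the final value of the solution of $V'=-\omega_x(x')V$, $V(0)=\mathrm{id}$, along the $k$th step. Thus
$$W_k-\mathrm{id}=-\int_0^1\omega_x(x')V\,\mathrm dt.\tag{3.8}$$
For large $k$ the step is a shortest geodesic, so $\|W_k-\mathrm{id}\|\le C\|s_k\|\le C(d_k+d_{k+1})$. Hence Assumption 3.2 holds. By (a), the integrands in (3.7) and (3.8) are norm continuous with compact values. Thus every $W_k-\mathrm{id}$ is compact, and Theorem 3.7 gives (b). ∎

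**Remark 3.13.** Suppose that $q\ge1$ and $\|\mathcal R_x(u,v)\|_q\le C\|u\|\|v\|$ locally uniformly in $x$. Then (3.7) and (3.8) give the bound on $W_k$ required in Theorem 3.7(i). Every admissible run with $\|K\|_q<\infty$ therefore satisfies $\sum_kr_k^q<\infty$.

## 4. Examples

### 4.1. Spaces of closed curves

Younes et al. [18] represent closed planar curves, up to translation and scaling, by elements of the Stiefel manifold $\mathbf{St}(2,L^2)$. This is the space used in [13, Sec. 4.2]. It has codimension three in $L^2\times L^2$, so by the Gauss equation its curvature operators have rank at most six. Theorem 3.12(b) holds, and Remark 3.13 applies for every $q\ge1$.

If rotations of the curves are also factored out, one obtains the Grassmann manifold of planes in $L^2$ [18]. Its tangent vectors at a plane $\mathcal P$ are the linear maps $\mathcal P\to\mathcal P^\perp$, and its curvature is
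$$\mathcal R(X,Y)Z=(XY^*-YX^*)Z+Z(Y^*X-X^*Y).$$
Take $X=w\otimes e_1$ and $Y=w\otimes e_2$, with an orthonormal basis $e_1,e_2$ of $\mathcal P$ and a unit vector $w\perp\mathcal P$. Then $\mathcal R(X,Y)$ composes $Z$ with a rotation of $\mathcal P$ by a right angle, so it is not compact. By Proposition 3.11, a nuclear initial error does not guarantee superlinear convergence on this shape space.

### 4.2. Compact curvature that is not nuclear

Let $A$ be a compact, skew-adjoint operator on $\ell^2$ that is not nuclear. Equip $\mathbb R^2\times\ell^2$ with the metric
$$\mathrm dz_1^2+\mathrm dz_2^2+\|\mathrm dw+z_1Aw\,\mathrm dz_2\|^2.$$
This metric differs from the flat one by a finite-rank operator that depends on $w$ only through $Aw$. Hence the Christoffel operators $\Gamma(u,\cdot)$ are compact, and so are all curvature operators.

The plane $w=0$ is totally geodesic, and its normal bundle has the connection $\mathrm d+z_1A\,\mathrm dz_2$. The holonomy around a triangle of area $\alpha\neq0$ in this plane acts on the normal space by $\exp(\pm\alpha A)$, which is not a nuclear perturbation of the identity. Thus (3.2) fails for parallel transport around such triangles, while Theorem 3.12(b) holds.

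## 5. Conclusion

For runs satisfying Assumption 3.2, the Riemannian BFGS method converges Q-superlinearly as soon as the initial error and the holonomy defects $W_k-\mathrm{id}$ are compact, and their singular values bound the rate. For admissible runs of the geodesic method, compactness of the curvature operators is exactly the condition on the manifold under which this is guaranteed. This settles the question of Ring and Wirth on the nuclear norm condition. Their other question, whether the transports must be isometric, is not addressed here.

## Appendix A. Proofs of the convergence rate and of the lower bound

### Proof of Proposition 3.6

*Step 1: normalization.* Let $\hat S_k=S_kG^{-1/2}$ and $g_k=\hat S_k^*\nabla f(x_k)$. Replace $s_k,p_k,y_k,B_k$ by $\hat S_k^{-1}s_k$, $\hat S_k^{-1}p_k$, $\hat S_k^*y_k$, $\hat S_k^*B_k\hat S_k$, keeping the names. All these objects now belong to $\mathcal H$. With $H_k=B_k^{-1}$, (3.3) gives
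$$B_{k+1}=\mathcal U(B_k,s_k,y_k),\qquad p_k=-H_kg_k,\qquad B_0-\mathrm{id}=G^{-1/2}DG^{-1/2}.$$
From $\nabla^2f_k(z_k)=Z_k^*GZ_k$, (3.3) and the Lipschitz condition, we obtain for large $k$ and small $v$
$$\hat S_k^*\nabla^2f_k(v)\hat S_k=\mathrm{id}+O(\beta^k+\|v\|).\tag{A.1}$$
Together with Lemma 3.4 this yields
$$\|y_k-s_k\|\le C\beta^k\|s_k\|,\qquad\|g_k\|\asymp d_k.\tag{A.2}$$

Set $h_k=g_k+y_k$. By the chain rule, $h_k=X_k^*g_{k+1}$, where $X_k$ is the derivative of $R_{x_k}$ at the $k$th step, multiplied by $\hat S_{k+1}^{-1}$ from the left and by $\hat S_k$ from the right. In the chart, both this derivative and $S_k$ tend to $\mathrm{id}$. Hence $X_k\to\mathrm{id}$ and
$$h_k=g_{k+1}+o(\|g_{k+1}\|).\tag{A.3}$$

*Step 2: the operators.* Let $u_k=s_k/\|s_k\|$ and $Q_k=\mathrm{id}-u_k\otimes u_k$. By (2.1) and (A.2),
$$\|H_{k+1}-Q_kH_kQ_k-u_k\otimes u_k\|\le C\beta^k(1+\|H_k\|).$$
Since $\|Q_kH_kQ_k+u_k\otimes u_k\|\le\max\{\|H_k\|,1\}$, the $H_k$ are uniformly bounded.

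The first two terms of $\mathcal U(B_k,s_k,y_k)$ have the quadratic form
$$v\mapsto\min_\lambda\langle v-\lambda s_k,B_k(v-\lambda s_k)\rangle\le\|B_k\|\,\|Q_kv\|^2,$$
and the third term is $u_k\otimes u_k+O(\beta^k)$. So $\|B_{k+1}\|\le\max\{\|B_k\|,1\}+C\beta^k$, and the $B_k$ are uniformly bounded too.

For $E_k=H_k-\mathrm{id}$ we obtain
$$E_{k+1}=Q_kE_kQ_k+\Delta_k,\qquad\|\Delta_k\|\le C\beta^k.\tag{A.4}$$
Since $JQ_k=Q_k$ in (2.1), we have $Q_k\Delta_kQ_k=0$, so $\Delta_k$ has rank at most two. As $E_0=-H_0(B_0-\mathrm{id})$, every $E_m$ is compact, and
$$\sigma_{j+2m}(E_m)\le\sigma_j(E_0)\le C\sigma_j(D).\tag{A.5}$$

Given $t>0$, let $m$ be any index with $\sum_{k\ge m}\|\Delta_k\|\le t$. Let $F$ be the finite-rank part of $E_m$ belonging to the eigenvalues of modulus greater than $t$. For $k\ge m$ set $\Pi_k=Q_{k-1}\cdots Q_m$, with $\Pi_m=\mathrm{id}$, and $F_k=\Pi_kF\Pi_k^*$. Then (A.4) gives
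$$\|E_k-F_k\|\le2t.\tag{A.6}$$

*Step 3: unit steps.* This step follows Griewank's treatment of compact errors [4, 5] and the criterion of Dennis and Moré [2]. We have
$$\|F_{k+1}\|_2^2\le\|F_kQ_k\|_2^2=\|F_k\|_2^2-\|F_ku_k\|^2,$$
so $F_ku_k\to0$. Since $t$ is arbitrary, (A.6) gives $E_ku_k\to0$. Therefore
$$g_k+p_k=B_kE_kp_k=o(\|p_k\|).\tag{A.7}$$

Also $\|p_k\|\asymp\|g_k\|\to0$. By (A.1) and (A.7), the slope of $\alpha\mapsto f_k(\alpha\hat S_kp_k)$ is $(-1+o(1))\|p_k\|^2$ at $\alpha=0$ and $o(\|p_k\|^2)$ at $\alpha=1$. The change of its value between these points is $(-\frac12+o(1))\|p_k\|^2$. As $c_1<\frac12$, the unit step satisfies (3.1) for large $k$. For these $k$,
$$h_k=g_k+p_k+(y_k-s_k)=-E_kg_k+(y_k-s_k).\tag{A.8}$$

By (A.2), (A.3) and (A.7), $r_k\asymp\|h_k\|/\|g_k\|\to0$. Moreover, the unit vectors $e_k=h_k/\|h_k\|$ satisfy $u_{k+1}+e_k\to0$. Fix $k_1$ and $C_1\ge1$ such that for all $k\ge k_1$,
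$$\alpha_k=1,\qquad r_k\le C_1\frac{\|h_k\|}{\|g_k\|},\qquad\|u_{k+1}+e_k\|\le\frac1{10}.\tag{A.9}$$

*Step 4: a determinant that slow steps decrease.* Let $0<t\le\frac12$. We can choose the index $m$ of Step 2 with $k_1\le m\le C\log(1/t)$ and such that $\|y_k-s_k\|\le t\|g_k\|$ for all $k\ge m$. For $k\ge m$ define
$$A_k=\Pi_kF/t,\qquad N_k=(\mathrm{id}+A_kA_k^*)^{-1},\qquad|v|_k=\langle v,N_kv\rangle^{1/2},\qquad a_k=|u_k|_k\in(0,1].$$
Note that $|v|_k\le\|v\|$ and $|A_kw|_k\le\|w\|$. Since $A_{k+1}=Q_kA_k$, we have
$$A_{k+1}^*A_{k+1}=A_k^*A_k-A_k^*u_k\otimes A_k^*u_k.$$
The determinant formula for rank-one perturbations gives
$$\det(\mathrm{id}+A_{k+1}^*A_{k+1})=a_k^2\det(\mathrm{id}+A_k^*A_k).$$
All these determinants are at least one, so
$$\prod_{k\ge m}a_k^2\ge\det(\mathrm{id}+F^2/t^2)^{-1}.\tag{A.10}$$

Call $k\ge m$ *slow* if $\|h_k\|\ge80t\|g_k\|$. By (A.6) and (A.8), $h_k=-tA_k\Pi_k^*g_k+\tilde v$ with $\|\tilde v\|\le3t\|g_k\|$. For slow $k$ we can thus write
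$$e_k=A_kw+v,\qquad\|w\|+\|v\|\le\tfrac1{20}.$$
It follows that $|e_k|_k\le\frac1{20}$. Since $Q_ke_k=A_{k+1}w+Q_kv$, also $|Q_ke_k|_{k+1}\le\frac1{20}$. The Cauchy–Schwarz inequalities for the nonnegative operators $N_k$ and $\mathrm{id}-N_k$ give
$$|\langle u_k,e_k\rangle|\le\tfrac1{20}+\sqrt{1-a_k^2}.$$
With (A.9) we obtain
$$a_{k+1}\le\|u_{k+1}+e_k\|+|Q_ke_k|_{k+1}+|\langle u_k,e_k\rangle|\le\tfrac15+\sqrt{1-a_k^2}.$$
Hence $a_ka_{k+1}\le\frac15+\frac12$, and $a_k^2a_{k+1}^2<\frac12$ for every slow $k$.

Each index belongs to at most two pairs $(k,k+1)$. By (A.10), the number of slow indices is therefore at most $2\log_2\det(\mathrm{id}+F^2/t^2)$. By (A.5) and the uniform boundedness of the $E_m$,
$$\log\det(\mathrm{id}+F^2/t^2)\le2\sum_j\log_+\frac{2\sigma_j(E_m)}t\le4m\log_+\frac Ct+2\sum_j\log_+\frac{C\sigma_j(D)}t.$$
Finally, every $k\ge m$ with $r_k>80C_1t$ is slow. Adding the first $m$ indices and replacing $t$ by $t/(80C_1)$ proves (3.5). ∎

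### Proof of Proposition 3.11

We take a linearly convergent BFGS run in a Hilbert space and roll it onto $\mathcal M$. Its Hessian and initial operator are chosen so that their discrepancy is, up to a nuclear operator, produced by the holonomy of the rolled path.

There are orthonormal $a,b\in\mathcal H$ such that $\mathcal R_0=\mathcal R_{x^*}(a,b)$ has essential norm $\nu>0$. We work in a fixed small normal ball and with a small parameter $\varepsilon>0$. The constants in $O(\cdot)$ do not depend on $\varepsilon$.

*Step 1: rolling a polygon.* On the ball, the operator $\Theta_x=\tau_x^{-1}\mathrm D\exp_{x^*}(x)$ satisfies $\Theta_x=\mathrm{id}+O(\|x\|^2)$. By (3.7),
$$\omega_x(v)=\tfrac12\mathcal R_{x^*}(x,v)+O(\|x\|^2\|v\|).$$

Let $\zeta=(\zeta_k)_{k\ge0}$ be a sequence in $\mathcal H$, let $\ell_k=\sum_{j\ge k}\|\zeta_j\|$, and suppose that $\ell_0$ is small. Let $\chi:[0,1]\to\mathcal H$ be the polygon with $\chi(0)=0$ and $\chi(2^{-k})=\zeta_k$. Its Cartan development is the solution of
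$$x'=\Theta_x^{-1}V\chi',\qquad V'=-\omega_x(x')V,\qquad x(0)=0,\quad V(0)=\mathrm{id}.$$
The operator $V$ is orthogonal, the frame $\tau_xV$ is parallel, and each edge of the polygon is mapped to a geodesic. Let $x_k,V_k$ be the values at $2^{-k}$ and set $S_k=\tau_{x_k}V_k$. With $T_k$ denoting parallel transport along the edge from $x_k$ to $x_{k+1}$, we have
$$x_{k+1}=\exp_{x_k}\big(S_k(\zeta_{k+1}-\zeta_k)\big),\qquad S_{k+1}=T_kS_k.\tag{A.11}$$

The length of $\chi$ on $[0,2^{-k}]$ is at most $2\ell_k$. Integrating the equations gives
$$x_k=\zeta_k+O(\ell_k^3),\qquad V_k=\mathrm{id}+O(\ell_k^2),\tag{A.12}$$
$$V(\zeta):=V_0=\mathrm{id}-\tfrac12\sum_{k\ge0}\mathcal R_{x^*}(\zeta_{k+1},\zeta_k)+O(\ell_0^3).\tag{A.13}$$
The right-hand sides of the equations are linear in $\chi'$ and Lipschitz in $(x,V)$. So Gronwall's lemma gives, for two such sequences,
$$\|V(\zeta)-V(\tilde\zeta)\|\le C\sum_k\|\zeta_k-\tilde\zeta_k\|.\tag{A.14}$$

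*Step 2: a model run.* Set $\eta=\nu\varepsilon^5/4$, and take $\varepsilon$ so small that $\eta\le\varepsilon$. Choose numbers $\lambda_l\in[0,\eta)$ such that for every $m$ the first $2^m$ of them are the points $i\eta/2^m$, $0\le i<2^m$. On a Hilbert space $\mathcal E$ with orthonormal basis $e_a,e_b,e_1,e_2,\dots$, define
$$Ee_a=\varepsilon e_b,\qquad Ee_b=\varepsilon e_a,\qquad Ee_l=\lambda_le_l,\qquad\xi_0=\varepsilon^2\Big(e_a+\varepsilon\sum_{l\ge1}2^{-l}e_l\Big).$$

Apply BFGS with unit steps to $\frac12\|\xi\|^2$, starting from $\xi_0$ and $B_0^{-1}=\mathrm{id}+E$. Then $\xi_{k+1}=-E_k\xi_k$ with $E_0=E$ and $E_{k+1}=Q_kE_kQ_k$, where $Q_k$ is the orthogonal projection onto the complement of the $k$th step. Hence
$$\|\xi_{k+1}\|\le\varepsilon\|\xi_k\|.\tag{A.15}$$

For $k\ge1$ apply Lemma 3.8 with the power of two $n\in(k,2k]$, with $h=\eta/n$ and with $\delta=\varepsilon^32^{-n}$. We obtain a constant $\Gamma\geq1$, depending on $\varepsilon$, such that
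$$1\le\max_{[-1,1]}|\pi_k|\le\Gamma^k\|\xi_k\|.\tag{A.16}$$
In particular, the run does not terminate, and $|\langle\xi_k,e_l\rangle|\le\Gamma^k2^{-l}$.

Let $\mathrm{pr}_l$ be the orthogonal projection onto the closed span of $e_l,e_{l+1},\dots$. For every $\vartheta\in(0,1)$,
$$\|\mathrm{pr}_l\xi_k\|\le\min\{2\Gamma^k2^{-l},\varepsilon^k\}\le2(\Gamma^\vartheta\varepsilon^{1-\vartheta})^k2^{-\vartheta l}.$$
Choosing $\vartheta$ small, we conclude that
$$\sum_{l\ge1}\sum_{k\ge0}\|\mathrm{pr}_l\xi_k\|<\infty.\tag{A.17}$$

*Step 3: embedding the model.* We inductively choose planes $\mathcal P_l\subset\mathcal H$, orthogonal to each other and to $a,b$, and vectors $v_l\in\mathcal P_l$ with $\|v_l\|\le\sqrt2$. Suppose that they are chosen for all indices below $l$. Let $\iota_l:\mathcal E\to\mathcal H$ map $e_a$ to $a$, $e_b$ to $b$, $e_i$ to $v_i$ for $i<l$, and all other basis vectors to zero. Then $\|\iota_l\|\le\sqrt2$, and
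$$\iota_l\xi_0=\varepsilon^2(a+O(\varepsilon)),\qquad\iota_l\xi_1=-\varepsilon^3(b+O(\varepsilon)),\qquad\iota_l\xi_k=O(\varepsilon^{k+2}).$$
By (A.13), the orthogonal operator $V^{(l)}=V((\iota_l\xi_k)_k)$ satisfies
$$V^{(l)}=\mathrm{id}-\tfrac12\varepsilon^5\mathcal R_0+O(\varepsilon^6),$$
uniformly in $l$. For small $\varepsilon$, its skew-adjoint part therefore has essential norm at least $\eta$. So the essential spectrum of the complexification of $V^{(l)*}$ contains a point $e^{i\varphi_l}$ with $|\sin\varphi_l|\ge\eta$.

Take a short open arc around $e^{i\varphi_l}$ that is disjoint from its complex conjugate. Its spectral subspace is infinite-dimensional. It thus contains a vector $z$ of norm $\sqrt2$ that is orthogonal to $a,b,\mathcal P_1,\dots,\mathcal P_{l-1}$. Since $\bar z$ belongs to the conjugate arc, $z\perp\bar z$. Hence $\operatorname{Re}z$ and $\operatorname{Im}z$ are orthonormal. Let $\mathcal P_l$ be their span. If the arc is short enough, then
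$$\|(V^{(l)*}-O_l)|_{\mathcal P_l}\|\le2^{-l}\tag{A.18}$$
for a rotation $O_l$ of $\mathcal P_l$ by the angle $\pm\varphi_l$.

In an orthonormal basis of $\mathcal P_l$ set
$$G^{(l)}=\operatorname{diag}(\gamma_l,\gamma_l^{-1}),\qquad B^{(l)}=O_lG^{(l)}O_l^*.$$
The matrix $(B^{(l)})^{-1}G^{(l)}$ has determinant $1$ and trace $2+(\gamma_l-\gamma_l^{-1})^2\sin^2\varphi_l$. Since
$$0\le(1+\lambda_l)+(1+\lambda_l)^{-1}-2\le\eta^2\le\sin^2\varphi_l,$$
we can choose $\gamma_l\in[1,2]$ so that $1+\lambda_l$ is an eigenvalue of this matrix. Let $v_l$ be a corresponding eigenvector with $\langle v_l,G^{(l)}v_l\rangle=1$. Then $\|v_l\|\le\sqrt2$, which completes the induction.

Let $G$ equal $G^{(l)}$ on each $\mathcal P_l$ and the identity on the orthogonal complement of these planes. Let $B$ equal $B^{(l)}$ on each $\mathcal P_l$ and $(\mathrm{id}+\varepsilon(a\otimes b+b\otimes a))^{-1}$ on that complement. Let $\iota$ be the strong limit of the $\iota_l$. By construction,
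$$\tfrac12\,\mathrm{id}\le G\le2\,\mathrm{id},\qquad\iota^*G\iota=\mathrm{id},\qquad B^{-1}G\iota=\iota(\mathrm{id}+E).$$
Thus $G^{1/2}\iota$ is an isometry that intertwines $\mathrm{id}+E$ with $G^{1/2}B^{-1}G^{1/2}$. Since BFGS is invariant under linear changes of variables, the points $\zeta_k=\iota\xi_k$ are the unit step BFGS iterates for $\frac12\langle\zeta,G\zeta\rangle$ with initial operator $B$.

Let $V=V(\zeta)$. By (A.14), $\|V-V^{(l)}\|\le C\sum_k\|\mathrm{pr}_l\xi_k\|$. Hence (A.17) and (A.18) show that the numbers $\delta_l=\|(V^*-O_l)|_{\mathcal P_l}\|$ are summable.

Extend $Y_l=G^{(l)}-\mathrm{id}$ and $O_l$ by zero outside $\mathcal P_l$. Up to an operator of rank two,
$$B-V^*GV=\sum_{l\ge1}\big(O_lY_lO_l^*-V^*Y_lV\big).$$
Since $Y_l$ has rank at most two and norm at most one, the $l$th term has nuclear norm at most $4\delta_l$. Consequently,
$$\|B-V^*GV\|_1<\infty.\tag{A.19}$$

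*Step 4: the objective function.* Let $x_k,V_k,S_k$ be obtained by rolling $\zeta$. We have $\|\xi_k\|/\sqrt2\le\|\zeta_k\|\le\sqrt2\|\xi_k\|$. By (A.12) and (A.15), for small $\varepsilon$,
$$x_k=\zeta_k+O(\|\zeta_k\|^3),\qquad\|x_{k+1}\|\le\tfrac13\|x_k\|,\qquad b_k:=\Theta_{x_k}^*V_kG\zeta_k-Gx_k=O(\|x_k\|^3).$$

We realize the required gradients by disjoint local corrections of a quadratic function, a device used for the Euclidean BFGS method in [17], for instance. Let $\psi$ be smooth, equal to one near $0$ and zero on $[1,\infty)$. In normal coordinates set
$$f(x)=\tfrac12\langle x,Gx\rangle+\sum_{k\ge0}\psi\Big(\frac{9\|x-x_k\|^2}{\|x_k\|^2}\Big)\langle b_k,x-x_k\rangle.$$
The summands have disjoint supports. For $j\le4$, the $j$th derivative of the $k$th summand is $O(\|x_k\|^{4-j})$, and $\|x\|\asymp\|x_k\|$ on its support. Hence $f$ is $C^3$ with bounded third derivative, $\nabla^2f(x^*)=G$, and $f>0$ away from $x^*$. Interpolating to the constant $1$ near the boundary of the ball extends $f$ to $\mathcal M$, with unique global minimizer $x^*$. By the choice of $b_k$,
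$$f(x_k)=\tfrac12\langle x_k,Gx_k\rangle,\qquad\nabla f(x_k)=S_kG\zeta_k.$$

Start the geodesic method at $x_0$ with $B_0=S_0BS_0^{-1}$. We claim that it produces the points $x_k$, and that $S_k^{-1}B_kS_k$ is the $k$th operator of the Hilbert space run $(\zeta_k)$. If this holds at step $k$, then $p_k=S_k(\zeta_{k+1}-\zeta_k)$, and by (A.11) the unit step leads to $x_{k+1}$. By (A.12), (A.15) and $\iota^*G\iota=\mathrm{id}$,
$$\begin{aligned}\mathrm Df_k(0)p_k&=\langle\xi_k,\xi_{k+1}-\xi_k\rangle=(-1+O(\varepsilon))\|\xi_k\|^2,\\ \mathrm Df_k(p_k)p_k&=\langle\xi_{k+1},\xi_{k+1}-\xi_k\rangle=O(\varepsilon)\|\xi_k\|^2,\\ f(x_{k+1})-f(x_k)&=(-\tfrac12+O(\varepsilon))\|\xi_k\|^2.\end{aligned}$$
For small $\varepsilon$, the unit step thus satisfies (3.1) and is taken. Then $y_k=S_kG(\zeta_{k+1}-\zeta_k)$, and $S_{k+1}=T_kS_k$ gives the claim at step $k+1$.

The run is admissible and stays within distance $O(\varepsilon^2)$ of $x^*$. Its initial error
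$$K=VBV^*-G=V(B-V^*GV)V^*$$
is nuclear by (A.19). Finally, $d_k\asymp\|\xi_k\|\ge\Gamma^{-k}$ by (A.16). ∎
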